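\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pref}{\pi_{\rm ref}}
\allowdisplaybreaks
\title{The Exact Price of Additive Preference Corruption\\ in Offline and Online RLHF Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) often has to work with corrupted preferences. Chen, Li, Yu and Huang (2025) model this by adding an unknown number $\xi_i^*$ to the Bradley--Terry logit of the $i$-th comparison. They bound the KL- and length-regularized generalization error by a coverage factor times $\sqrt{(d+\|\xi^*\|_1)/N}$, where $d$ is the entropy of the reward class. We determine what this corruption costs. Every noise vector has an \emph{attenuation} $\gamma\in[0,1)$, which is $O(\|\xi^*\|_1/N)$ for bounded rewards. Our algorithm knows nothing about the noise, and its limiting error is at most that of the optimal policy for the rescaled reward $(1-\gamma)r^*$. On every instance, no algorithm that is consistent on clean data can guarantee less, even by a constant factor. At finite sample sizes, with single-policy concentrability $C$ and KL coefficient $\beta$, the error is $\widetilde O(\min\{z,z^2/\beta\})$ for $z=\sqrt{Cd/N}+\gamma$. Thus the statistical term decays as $1/N$, and the corruption term is quadratic and is not multiplied by coverage. The guarantees hold offline and online, and we prove matching offline minimax lower bounds.
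\end{abstract}

\section{Introduction}
RLHF aligns a language model by learning from pairwise comparisons of its responses. The labels may be corrupted, the policy may overoptimize a poorly estimated reward, and the reward may favor verbose responses. \citet{chen} treat all three problems with their RLHF-COV and DPO-COV algorithms. For rewards in $[0,R]$, their offline and online generalization errors are
\begin{align}
O\Big((G_{\mathcal D}^2+1)e^R\sqrt{\tfrac{d+\|\xi^*\|_1}{N}}\Big)
\quad\text{and}\quad
\widetilde O\Big(e^R\sqrt{\tfrac{G_{\rm on}(d+\|\xi^*\|_1)}{T}}\Big).\label{eq:old}
\end{align}
Here $N,T$ are the sample sizes, $d$ is a log-covering number, $G_{\mathcal D},G_{\rm on}$ are coverage coefficients, and $\xi^*$ is the vector of additive logit noise, a model taken from \citet{bukharin}. Both bounds use $\|\xi^*\|_1$ to tune the algorithm. The following lines of work bear on whether they can be improved.

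\textbf{Corruption.} \citet{mandal} and \citet{zhou} study adversarial corruption in linear models. For general classes and $\alpha$-Huber label corruption, the best bounds we know are due to \citet{weng}. Offline and online, they have the form $(\text{coverage factor})\cdot(\sqrt{d/N}+\alpha)$. Regression is known to tolerate far more corruption when the noise does not depend on the covariates \citep{dorsi,diak}. For preferences, such noise changes the link function. Identically distributed noise preserves the ranking of responses \citep{sith}, but an unknown link can make the optimal policy unidentifiable \citep{wlj}. \citet{kallus} learns under an unknown link by imposing an identification condition and choosing a target that is invariant to the reward scale. The target of \citet{chen} has no such invariance.

\textbf{Overoptimization.} Pessimism offline \citep{liu,huang} and exploration online \citep{xpo} give $N^{-1/2}$ rates under weak coverage conditions. On clean data, KL regularization allows the faster rate $1/N$ \citep{zhao25,zhao26,ji}.

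\textbf{Verbosity.} A common remedy is to subtract a multiple of the response length from the reward \citep{park}. The bounds \eqref{eq:old} allow such a penalty but do not depend on it, so they do not show whether it interacts with corruption.

\textbf{Our Motivation.} In the general-class bounds above, the corruption term is at least linear in the corruption level and is multiplied by coverage. This leads to the following question.
\begin{center}
\fbox{\parbox{0.92\linewidth}{\textit{\textbf{Q:} Exactly how much regularized value is lost to additive preference noise, and can this limit be reached at the fast clean-data rate without knowing the noise level?}}}
\end{center}

\subsection{Our Contributions}
We show that the worst noise of attenuation $\gamma$ costs exactly as much as replacing $r^*$ by $(1-\gamma)r^*$. Our algorithm, RLHF-Pool, satisfies an oracle inequality with leading constant one and a fast remainder (Theorem~\ref{thm:off}). A lower bound matches its limit on every instance (Theorem~\ref{thm:exact}).

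For fixed $R$, single-policy concentrability $C$ and $\|\xi^*\|_1\le\alpha N$, we also obtain the minimax rate
\begin{align}
\min\Big\{\sqrt{\frac{Cd}{N}},\frac{Cd}{\beta N}\Big\}+\min\Big\{\alpha\bar L,\frac{\alpha^2\bar L^2}{\beta}\Big\},\qquad \bar L=\omega\Lambda+\beta\log(eC),\label{eq:minimax}
\end{align}
up to an additive $O(\log^2N)$ in $d$, in the parameter range of Theorem~\ref{thm:minimax}. Here $\omega$ is the length penalty and $\Lambda$ is the spread of response lengths. The factor $\bar L$ shows that the lasting harm of corruption is to upset the balance between the reward and the two penalties.

Online, we get the same upper bounds under the assumptions of \citet{chen} (Theorem~\ref{thm:on}). Under their offline coverage condition, which does not bound density ratios, we replace $(G_{\mathcal D}^2+1)\sqrt\alpha$ by $G_{\mathcal D}\alpha$ and show that this is optimal (Theorems~\ref{thm:transfer} and~\ref{thm:minimax}).

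\section{Preliminaries}
\textbf{Regularized RLHF.} The prompt set $\mathcal X$ and response set $\mathcal A$ are finite; their sizes do not appear in our finite-sample bounds. Prompts follow $\rho$, and the reference policy $\pref$ is positive. A response $a$ has length $|a|$, and $\Lambda=\max_{a,a'}(|a|-|a'|)$. For $f:\mathcal X\times\mathcal A\to\mathbb R$, write
\[
\langle\pi,f\rangle=\E_{x\sim\rho}\sum_a\pi(a|x)f(x,a),\qquad \Delta_f(x,a,a')=f(x,a)-f(x,a').
\]
KL divergences between policies are averaged over $\rho$. Given $\beta>0$ and $\omega\ge0$, the value of $\pi$ for the reward $f$ is
\[
J_f(\pi)=\langle\pi,f-\omega|\cdot|\rangle-\beta\KL(\pi\|\pref).
\]
Its maximizer is $\pi_f(a|x)\propto\pref(a|x)e^{(f(x,a)-\omega|a|)/\beta}$, and $J_f(\pi_f)-J_f(\pi)=\beta\KL(\pi\|\pi_f)$. For the true reward $r^*$, put $\pi^*=\pi_{r^*}$. The generalization error of \citet{chen} is
\[
\Gap(\pi)=J_{r^*}(\pi^*)-J_{r^*}(\pi)=\beta\KL(\pi\|\pi^*).
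\]
We write $\sigma(t)=1/(1+e^{-t})$ and $\psi_\beta(z)=\min\{z,z^2/\beta\}$.

\textbf{Capped policies.} For a behavior policy $\pi_b$ and $C\ge1$, let $\Pi_C=\{\pi:\pi\le C\pi_b\}$. The condition $\pi^*\in\Pi_C$ is single-policy concentrability. By Lemma~\ref{lem:three}, the maximizer of $J_f$ over $\Pi_C$ is
\begin{align}
\pi_f^C(a|x)=\min\{C\pi_b(a|x),\,Z(x)\pi_f(a|x)\},\label{eq:cap}
\end{align}
where $Z(x)>0$ makes the sum over $a$ equal to one. If $\pi_f\in\Pi_C$, then $\pi_f^C=\pi_f$.

\section{Our Offline RLHF-Pool Algorithm}
We first show that the noise can be summarized by one link function. We then give the algorithm and its error bounds.

\subsection{Our Pooled Likelihood Objective}
\textbf{Offline Data with Additive Noise.}
\begin{assum}\label{as:data}
Sample $i=1,\dots,N$ is generated as follows. First a noise $\xi_i^*\in\mathbb R$ is chosen, possibly depending on earlier samples. Then $x_i\sim\rho$ and two independent responses $a_i^{(1)},a_i^{(-1)}\sim\pi_b(\cdot|x_i)$ are drawn afresh. Then a second noise $\zeta_i$ is chosen, possibly depending on everything so far. Finally,
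\begin{align}
\mathbb P(a_i^{(1)}\succ a_i^{(-1)})=\sigma\big[\Delta_{r^*}(x_i,a_i^{(1)},a_i^{(-1)})+\xi_i^*+\zeta_i\big].\label{eq:label}
\end{align}
The winner is $a_i^w$ and the loser is $a_i^\ell$. Almost surely, $\sum_i|\zeta_i|\le B$.
\end{assum}
In \citet{chen}, $\xi^*$ is treated as a fixed vector, so their model is the case of fixed $\xi^*$ and $B=0$. We include $\zeta$ so that the results also cover noise that reacts to the current responses.

\begin{assum}\label{as:R}
The known class $\cR$ contains $r^*$, and its members take values in $[0,R]$, where $R>0$.
\end{assum}

\textbf{Pooling the Noise.} \citet{chen} fit one noise value per sample with an $\ell_1$ penalty $\lambda$. For $\lambda<1$ its magnitude is $[\log(1/\lambda-1)-\Delta_r(x_i,a_i^w,a_i^\ell)]_+$, and for $\lambda=1$ it is zero. It therefore vanishes throughout the range $\lambda\in[\sigma(R),1]$ of their theorems. We fit only the histogram of the noise, as in compound decision theory \citep{robbins,kw,zhang}. For $\xi\in\mathbb R^N$, define
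\begin{align*}
F_\xi(t)&=\frac1{2N}\sum_{j=1}^N\big[\sigma(t+\xi_j)+\sigma(t-\xi_j)\big],\qquad h_\xi(t)=\log\frac{F_\xi(t)}{1-F_\xi(t)},\\
\cL_N(r,\xi)&=-\frac1N\sum_{i=1}^N\log F_\xi\big(\Delta_r(x_i,a_i^w,a_i^\ell)\big).
\end{align*}
Without noise, $h_\xi(t)=t$. We measure the noise by its \emph{attenuation} $\gamma(\xi)$ and its \emph{level} $\epsilon(\xi)$:
\[
\gamma(\xi)=1-\min_{|t|\le R}h_\xi'(t),\qquad \epsilon(\xi)=\frac1N\sum_{j=1}^N\tanh^2\frac{\xi_j}2\le\frac1N\sum_{j=1}^N\min\Big\{\frac{\xi_j^2}4,1\Big\}\le\frac{\|\xi\|_1}{2N}.
\]
That random intercepts flatten a logistic curve is classical \citep{neuhaus}. We need the following form of this fact.

\begin{proposition}\label{prop:link}
The function $h_\xi$ is odd, $0<h_\xi'\le1$, and $1-h_\xi'(t)\le e^{|t|}\epsilon(\xi)$. Moreover,
\[
\epsilon(\xi)\le\gamma(\xi)\le e^R\epsilon(\xi),\qquad 1-\gamma(\xi)\ge e^{-R}\big(1-\epsilon(\xi)\big).
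\]
\end{proposition}

\subsection{From the Pooled Likelihood to a Policy}
The data need not identify $r^*$ or the link, but they do identify the composition $h_{\xi^*}\circ\Delta_{r^*}$ on the sampled pairs. Algorithm~\ref{alg} therefore scores each response by its average fitted log-odds of beating a response from $\pi_b$. This is the logit case of the preference score of \citet{azar}. Overoptimization is controlled by the cap, a hard counterpart of the density-ratio penalty of \citet{huang}.

\begin{algorithm}[h]
\caption{Offline RLHF-Pool}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} data $\{x_i,a_i^w,a_i^\ell\}_{i=1}^N$, class $\cR$, policies $\pref,\pi_b$, parameters $\beta,\omega$, cap $C\ge1$.
\STATE Find $(\hat r,\hat\xi)\in\cR\times\mathbb R^N$ with $\cL_N(\hat r,\hat\xi)\le\inf\cL_N+1/N$.
\STATE Set $\hat g(x,a)=\E_{a'\sim\pi_b(\cdot|x)}\,h_{\hat\xi}\big(\Delta_{\hat r}(x,a,a')\big)$.
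\STATE \textbf{Output:} $\hat\pi=\pi_{\hat g}^C$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalization Analysis of Offline RLHF-Pool}
Let $\mathcal N_{1/N}(\cR)\subseteq\cR$ be a finite $(1/N)$-cover in the supremum norm. For $\delta\in(0,1)$, put
\[
\kappa=3+e^R,\qquad K=\lceil\log_2(8\kappa N)\rceil,\qquad D_N=\log\frac{|\mathcal N_{1/N}(\cR)|}{\delta}+\lceil R\rceil K^2+B.
\]
Also put $\gamma=\gamma(\xi^*)$, $C_{\rm ref}=\max_{x,a}\pi^*(a|x)/\pref(a|x)$ and $L=\omega\Lambda+\beta\log(eC_{\rm ref})$.

\begin{thm}\label{thm:off}
Under Assumptions~\ref{as:data} and~\ref{as:R}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies, for all $\theta>0$,
\begin{align}
\Gap(\hat\pi)\le\Gap\big(\pi^C_{(1-(1+\theta)\gamma)r^*}\big)+10\Big(1+\frac1\theta\Big)\psi_\beta\Big(\sqrt{\frac{\kappa CD_N}N}\Big).\label{eq:oracle}
\end{align}
If $\pi^*\in\Pi_C$, then on the same event
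\begin{align}
\Gap(\hat\pi)&\le\psi_\beta(2\gamma R)+20\,\psi_\beta\Big(\sqrt{\frac{\kappa CD_N}N}\Big),\label{eq:rateR}\\
\Gap(\hat\pi)&\le\psi_\beta\Big(\frac{2\gamma L}{1-\gamma}\Big)+\frac{20}{1-\gamma}\,\psi_\beta\Big(\sqrt{\frac{\kappa CD_N}N}\Big).\label{eq:rateL}
\end{align}
\end{thm}

The pooled likelihood also improves the offline theorem of \citet{chen} under their own coverage condition, without knowledge of $\pi_b$. Let $P$ be the law of $(x_i,a_i^{(1)},a_i^{(-1)})$, and let $\|\cdot\|_P$ be the $L^2(P)$ norm.

\begin{assum}\label{as:cov}
For a given policy $\pi_{\rm base}$ and all $r\in\cR$, we have $\langle\pi^*-\pi_{\rm base},r^*-r\rangle\le G_{\mathcal D}\|\Delta_{r^*}-\Delta_r\|_P$.
\end{assum}

\begin{thm}\label{thm:transfer}
Let Assumptions~\ref{as:data}--\ref{as:cov} hold, and let $\epsilon(\xi^*)\le\bar\epsilon$. Let $\widehat\cR$ consist of those $r\in\cR$ for which some $\xi$ with $\epsilon(\xi)\le\bar\epsilon$ has $\cL_N(r,\xi)\le\inf\cL_N+4D_N/N$. Let $\check\pi$ maximize $\inf_{r\in\widehat\cR}[J_r(\pi)-\langle\pi_{\rm base},r\rangle]$ over all policies. Then, with probability at least $1-\delta$,
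\[
\Gap(\check\pi)\le G_{\mathcal D}\Big(7\sqrt{\kappa D_N/N}+2e^R\bar\epsilon\Big).
\]
\end{thm}

\textbf{Comparison with Existing Works.} Fix $R$, and let $B=0$ and $\alpha=\|\xi^*\|_1/N$.
\begin{itemize}
\item For fixed $\beta$, Eq.~\eqref{eq:rateR} is $O(CD_N/N+\alpha^2)$, whereas Eq.~\eqref{eq:old} is a coverage factor times $\sqrt{d/N}+\sqrt\alpha$. Our faster clean-data rate persists up to $\|\xi^*\|_1\asymp\sqrt{CD_NN}$, and theirs up to $\|\xi^*\|_1\asymp d$. Algorithm~\ref{alg} needs neither convexity of $\cR$ nor knowledge of $\rho$, $\xi^*$ or $B$.
\item With $\bar\epsilon=\alpha/2$, Theorem~\ref{thm:transfer} uses the same information as \citet{chen}. It replaces $G_{\mathcal D}^2+1$ by $G_{\mathcal D}$, $\sqrt\alpha$ by $\alpha$, and $e^R$ by $e^{R/2}$ in the statistical term. The cost is the additive $\lceil R\rceil K^2$ in $D_N$.
\item The corruption term of \citet{weng} is linear and multiplied by coverage. That of Eq.~\eqref{eq:rateR} is quadratic once $2\gamma R\le\beta$, and has no coverage factor. This gain uses the additive noise model; we do not claim it for general Huber corruption.
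\item If $\omega=0$ and $\pi_b=\pref$, the first term of Eq.~\eqref{eq:rateL} is at most $2\beta\log(eC)/(1-\gamma)$. For $\beta\le N^{-1/2}$, the error is then $O(\sqrt{CD_N/N})$ even if $99\%$ of the $\xi_i^*$ are arbitrarily large and the rest are zero.
\end{itemize}

\textbf{Technical Novelty.} Bounding the distance from $\hat r$ to $r^*$ and then changing measure multiplies the bias by coverage. We change measure only for the estimation error of $\hat g$, which tends to zero. At each prompt, the limit of $\hat g$ is a transform of $r^*$ with slope in $[1-\gamma,1]$. Our main tool, Lemma~\ref{lem:compare}, shows that the linear map of slope $1-\gamma$ is the worst such transform, even under the cap. An extrapolation step then absorbs the estimation error while keeping the leading constant one. The likelihood analysis follows the usual Hellinger argument, with the averaging device of \citet{zhang}. Using KL curvature for fast rates follows \citet{zhao25,zhao26}.

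\section{Our Online RLHF-Pool Algorithm}
In the online setting the learner chooses how the responses are sampled. The rest of Assumption~\ref{as:data} is unchanged, with $N=T$. For $\Pi_\cR=\{\pi_r:r\in\cR\}$, \citet{chen} use the coverability coefficient
\[
G_{\rm on}=\inf_{\nu\in\Pi_\cR}\ \sup_{x,a,\,\pi\in\Pi_\cR}\frac{\pi(a|x)}{\nu(a|x)}.
\]
\textbf{Online RLHF-Pool} draws both responses in every round from the normalized envelope $\bar\nu(a|x)\propto\sup_{\pi\in\Pi_\cR}\pi(a|x)$. It then runs Algorithm~\ref{alg} with $\pi_b=\bar\nu$ and $C=G_{\rm on}$. The link between envelopes and coverability is due to \citet{xie23}; see \citet{envelope} for related sampling designs in post-training.

\begin{thm}\label{thm:on}
Under Assumption~\ref{as:R}, with probability at least $1-\delta$, Online RLHF-Pool satisfies Eqs.~\eqref{eq:oracle}--\eqref{eq:rateL} with $N=T$ and $C=G_{\rm on}$. In particular,
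\[
\Gap(\hat\pi)\le\psi_\beta\Big(\frac{Re^R\|\xi^*\|_1}{T}\Big)+20\,\psi_\beta\Big(\sqrt{\frac{\kappa G_{\rm on}D_T}{T}}\Big).
\]
\end{thm}

\textbf{Remark:} No assumption is added to those of \citet{chen}. For fixed $\beta$ and $R$, their corruption term $\sqrt{G_{\rm on}\|\xi^*\|_1/T}$ becomes $(\|\xi^*\|_1/T)^2$. If all the noise reacts to the responses, so that $\xi^*=0$ and $B>0$, our bound is $\widetilde O(G_{\rm on}(d+B)/T)$. This is still the square of the rate \eqref{eq:old} at budget $B$, and $B$ need not be known.

\section{Matching Lower Bounds}
Throughout this section $B=0$ and $\xi^*$ is a fixed vector, as in \citet{chen}. Call an algorithm \emph{consistent at $r$} if its generalization error tends to zero in probability on clean data with true reward $r$.

\begin{thm}\label{thm:exact}
Fix any $\rho,\pref,\beta,\omega$, any $r^*$ and $\cR$ satisfying Assumption~\ref{as:R}, and any $\gamma_0\in(0,1)$.
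\begin{enumerate}
\item[(a)] Let $\pi_b$ be positive. For every sequence $\xi^{(N)}\in\mathbb R^N$ of noise vectors with $\limsup_N\gamma(\xi^{(N)})\le\gamma_0$, Algorithm~\ref{alg} with $C=\sqrt N$ has $\Gap(\hat\pi)\le\Gap(\pi_{(1-\gamma_0)r^*})+o_{\mathbb P}(1)$.
\item[(b)] For every offline or online algorithm consistent at $(1-\gamma_0)r^*$, there are noise vectors with $\gamma(\xi^{(N)})\to\gamma_0$ under which its error converges in probability to $\Gap(\pi_{(1-\gamma_0)r^*})$.
\end{enumerate}
\end{thm}
The policy $\pi_{(1-\gamma_0)r^*}$ is what one gets by knowing $r^*$ and dividing both $\beta$ and $\omega$ by $1-\gamma_0$. The worst-case noise in (b) comes from the bridge distribution of \citet{bridge}. The next result applies to all algorithms, including those told everything except $r^*$ and $\xi^*$.

\begin{thm}\label{thm:minimax}
For every $R>0$ there is $c_R>0$ such that the following holds for all $\alpha\in(0,1]$.
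\begin{enumerate}
\item[(a)] Let $C\ge3$, let $d\ge1$ and $\Lambda\ge0$ be integers, let $N\ge Cd$, and suppose $\bar L=\omega\Lambda+\beta\log(eC)\le R/4$. For every offline algorithm there is an instance satisfying Assumptions~\ref{as:data} and~\ref{as:R}, with $\pi_b=\pref$, $\pi^*\in\Pi_C$, $|\cR|\le2^d$ and $\|\xi^*\|_1\le\alpha N$, on which
\[
\E\,\Gap(\hat\pi)\ge c_R\big[\psi_\beta(\sqrt{Cd/N})+\psi_\beta(\alpha\bar L)\big].
\]
The bound $c_R\psi_\beta(\alpha\bar L)$ also holds for online algorithms.
\item[(b)] Let $\beta\le1$ and $G_{\mathcal D}\ge3$. For every $N$ and every offline algorithm there is an instance satisfying Assumptions~\ref{as:data}--\ref{as:cov}, with $\cR$ a line segment and $\|\xi^*\|_1\le\alpha N$, on which $\E\,\Gap(\hat\pi)\ge c_R\min\{1,G_{\mathcal D}\alpha\}$.
\end{enumerate}
\end{thm}

In the setting of (a) we have $L\le\bar L$, and Proposition~\ref{prop:link} gives $\gamma\le e^R\alpha/2$ and $1-\gamma\ge e^{-R}/2$. So Eq.~\eqref{eq:rateL}, integrated over $\delta$, matches (a) and yields the rate \eqref{eq:minimax}. Part (b) shows that the corruption term of Theorem~\ref{thm:transfer} is optimal for fixed $R$. It also shows that no bound like Eq.~\eqref{eq:rateR} follows from Assumption~\ref{as:cov} alone.

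\section{Conclusion}
In the worst case, additive preference noise costs exactly a rescaling of the reward. Fitting the noise histogram attains this limit offline and online, at a fast rate and without knowledge of the noise.

\textbf{Limitations:} Algorithm~\ref{alg} needs $\pi_b$ and a choice of cap. It fits a reward model by a generally nonconvex optimization, and we give no DPO form or experiments. For very small classes, the term $\lceil R\rceil K^2$ costs a polylogarithmic factor. We do not claim optimal dependence on $R$ or $B$, or optimality of the online statistical term.

\appendix
\section{Supporting Lemmas}
The first three lemmas are deterministic. In their proofs, sums run over the responses with $\pi_b(a|x)>0$, on which every policy of the form \eqref{eq:cap} is positive.

\begin{lemma}\label{lem:three}
For every $f$ and every $q\in\Pi_C$, we have $J_f(\pi_f^C)-J_f(q)\ge\beta\KL(q\|\pi_f^C)$.
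\end{lemma}
\begin{proof}
Put $p=\pi_f^C$. Since $\sum_a(q-p)=0$ at each prompt,
\[
\frac{J_f(p)-J_f(q)}\beta=\KL(q\|\pi_f)-\KL(p\|\pi_f)=\KL(q\|p)+\E_x\sum_a(q-p)\log\frac p{Z\pi_f}.
\]
By Eq.~\eqref{eq:cap}, each logarithm is at most zero. Where it is negative, $p=C\pi_b\ge q$. So every summand is nonnegative.
\end{proof}

\begin{lemma}[Linear shrinkage is the worst distortion]\label{lem:compare}
Let $s\ge0$. For each $x$, let $A_x:[0,R]\to\mathbb R$ be nondecreasing and $s$-Lipschitz, and put $f(x,a)=r^*(x,a)-A_x(r^*(x,a))$. Then
\[
\Gap(\pi_f^C)\le\Gap\big(\pi^C_{(1-s)r^*}\big).
\]
\end{lemma}
\begin{proof}
Fix a prompt and drop it from the notation. Put $p=\pi_f^C$ and $q=\pi^C_{(1-s)r^*}$. By Eq.~\eqref{eq:cap},
\[
p(a)=\min\{C\pi_b(a),\pi^*(a)e^{u(r^*(a))}\},\qquad q(a)=\min\{C\pi_b(a),\pi^*(a)e^{v(r^*(a))}\},
\]
where $u(t)=k_1-A(t)/\beta$ and $v(t)=k_2-st/\beta$ for constants $k_1,k_2$. The function $u$ is nonincreasing, and $u-v$ is nondecreasing.

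Suppose $p(a)>q(a)$ and $p(a')<q(a')$. Then $(u-v)(r^*(a))>0>(u-v)(r^*(a'))$, so $r^*(a)>r^*(a')$. Also $p(a')<C\pi_b(a')$, so $p$ is not capped at $a'$. Hence
\[
\log\frac{p(a)}{\pi^*(a)}\le u(r^*(a))\le u(r^*(a'))=\log\frac{p(a')}{\pi^*(a')}.
\]
Thus there is a constant $k$ with $\log(p/\pi^*)\le k$ wherever $p>q$, and $\log(p/\pi^*)\ge k$ wherever $p<q$. It follows that
\[
\KL(q\|\pi^*)-\KL(p\|\pi^*)=\KL(q\|p)+\sum_a(q-p)\Big(\log\frac p{\pi^*}-k\Big)\ge0.
\]
Multiply by $\beta$ and average over prompts.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\pi^*\in\Pi_C$, $s\ge0$ and $q=\pi^C_{(1-s)r^*}$. Then $\Gap(q)\le\psi_\beta(sR)$. If $s<1$, then also $\Gap(q)\le\psi_\beta(sL/(1-s))$.
\end{lemma}
\begin{proof}
Put $S=\Gap(q)+\beta\KL(\pi^*\|q)=\beta\E_x\sum_a(q-\pi^*)\log(q/\pi^*)$, a sum of nonnegative terms. Lemma~\ref{lem:three} gives
\[
\beta\KL(\pi^*\|q)\le J_{(1-s)r^*}(q)-J_{(1-s)r^*}(\pi^*)=-\Gap(q)+s\langle\pi^*-q,r^*\rangle,
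\]
that is, $S\le s\langle\pi^*-q,r^*\rangle$.

Let $\chi=\E_x\sum_a(q-\pi^*)_+^2/q$. Since $\log t\ge1-1/t$, we have $\chi\le\min\{1,S/\beta\}$. By Cauchy--Schwarz, the average total variation $\E_x\sum_a(q-\pi^*)_+$ is at most $\sqrt\chi$. Therefore $S\le sR\min\{1,\sqrt{S/\beta}\}$, which gives $S\le\psi_\beta(sR)$.

For the second claim, note that $r^*(x,a)$ equals $\omega|a|-\beta\log(C_{\rm ref}\pref/\pi^*)$ plus a function of $x$, and that this logarithm is nonnegative. So
\[
\langle\pi^*-q,r^*\rangle\le\omega\Lambda\sqrt\chi+\beta\E_x\sum_a(q-\pi^*)_+\Big[\log C_{\rm ref}+\log\frac{\pref}q+\log\frac q{\pi^*}\Big].
\]
The first logarithm contributes at most $\beta\sqrt\chi\log C_{\rm ref}$, and the third at most $S$. By Cauchy--Schwarz and $(\log t)_+^2\le t$, the second contributes at most $\beta\sqrt\chi\,[\E_x\sum_aq\,(\log(\pref/q))_+^2]^{1/2}\le\beta\sqrt\chi$. Hence $S\le s(L\sqrt\chi+S)$. This gives $S\le\frac{sL}{1-s}\min\{1,\sqrt{S/\beta}\}$, and the claim follows.
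\end{proof}

The next two lemmas concern the class $\mathcal H=\{h_\xi\circ\Delta_r:r\in\cR,\ \xi\in\mathbb R^N\}$. By Proposition~\ref{prop:link}, its members take values in $[-R,R]$ and change sign when the two responses are swapped. Note that $\sigma'\ge1/\kappa$ on $[-R,R]$.

\begin{lemma}\label{lem:cover}
The class $\mathcal H$ has a $(3/N)$-cover $\mathcal H_0\subseteq\mathcal H$ in the supremum norm with $|\mathcal H_0|\le|\mathcal N_{1/N}(\cR)|\,2^{\lceil R\rceil K^2}$.
\end{lemma}
\begin{proof}
For complex $z$ with $|\mathrm{Im}\,z|\le1$ we have $\mathrm{Re}\,e^{-z}>0$. So $\sigma$ and every $F_\xi$ are analytic and bounded by $1$ on this strip. By Cauchy's estimate, the Taylor coefficients of $F_\xi$ at any real point lie in $[-1,1]$.

Split $[-1,1]$ into $2^K$ equal cells. At each center $j-\frac12$, $1\le j\le\lceil R\rceil$, record the cells of the first $K$ coefficients. There are at most $2^{\lceil R\rceil K^2}$ records. Two links with the same record differ on $[0,R]$ by at most
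\[
\sum_{0\le k<K}2^{1-K}2^{-k}+\sum_{k\ge K}2\cdot2^{-k}\le2^{3-K}\le\frac1{\kappa N}.
\]
The logit is $\kappa$-Lipschitz on $[\sigma(-R),\sigma(R)]$, and $h_\xi$ is odd. So the two functions $h_\xi$ differ by at most $1/N$ on $[-R,R]$. Choose one $\xi$ for each record that occurs, and pair it with each member of $\mathcal N_{1/N}(\cR)$. Since $h_\xi$ is $1$-Lipschitz, rounding $r$ costs a further $2/N$.
\end{proof}

\begin{lemma}\label{lem:mle}
Under Assumptions~\ref{as:data} and~\ref{as:R}, with probability at least $1-\delta$, all $r\in\cR$ and $\xi\in\mathbb R^N$ satisfy
\[
\frac{\|h_\xi\circ\Delta_r-h_{\xi^*}\circ\Delta_{r^*}\|_P^2}{5\kappa}\le\cL_N(r,\xi)-\cL_N(r^*,\xi^*)+\frac{4D_N-1}N.
\]
\end{lemma}
\begin{proof}
Write $\phi^*=h_{\xi^*}\circ\Delta_{r^*}$ and $Y_i=(x_i,a_i^w,a_i^\ell)$. Let $\E_i$ denote expectation given the history up to and including the choice of $\xi_i^*$. Fix a positive function $W$ of $(x,a,a')$. Since $\log\sigma$ is $1$-Lipschitz, Eq.~\eqref{eq:label} gives
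\begin{align*}
\E_i\big[e^{-|\zeta_i|}W(Y_i)\big]&\le\E_P\big[\sigma(\Delta_{r^*}+\xi_i^*)W(x,a,a')+\sigma(-\Delta_{r^*}-\xi_i^*)W(x,a',a)\big]\\
&=\E_P\big[\{\sigma(\Delta_{r^*}+\xi_i^*)+\sigma(\Delta_{r^*}-\xi_i^*)\}W\big]=:w_i.
\end{align*}
The equality swaps $a$ and $a'$ in the second term, which preserves $P$. Hence $\prod_ie^{-|\zeta_i|}W(Y_i)/w_i$ has expectation at most one. By the definition of $F_{\xi^*}$, we have $\frac1N\sum_iw_i=\E_P[2\sigma(\phi^*)W]$. Concavity gives $\sum_i\log w_i\le N\log\E_P[2\sigma(\phi^*)W]$.

Apply Markov's inequality and a union bound to the functions $W=\sqrt{\sigma(\phi_1)/\sigma(\phi_2)}$ with $\phi_1,\phi_2\in\mathcal H_0$. With probability at least $1-\delta$, all of them satisfy
\[
\sum_i\log W(Y_i)\le N\log\E_P[2\sigma(\phi^*)W]+B+\log\frac{|\mathcal H_0|^2}\delta.
\]
Given $\phi=h_\xi\circ\Delta_r$, take $\phi_1,\phi_2$ within $3/N$ of $\phi,\phi^*$. Replacing $W$ by $\sqrt{\sigma(\phi)/\sigma(\phi^*)}$ changes $\log W$ by at most $3/N$ pointwise, and so changes each side by at most $3$. Therefore
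\begin{align}
\frac N2\big[\cL_N(r^*,\xi^*)-\cL_N(r,\xi)\big]\le N\log\E_P\big[2\sqrt{\sigma(\phi)\sigma(\phi^*)}\big]+6+B+\log\frac{|\mathcal H_0|^2}\delta.\label{eq:lik}
\end{align}
Put $\vartheta(t)=\arcsin\sqrt{\sigma(t)}$, so that $\vartheta'=\frac12\sqrt{\sigma'}\ge1/(2\sqrt\kappa)$ on $[-R,R]$. Swap the responses again and use $\cos w\le1-\frac25w^2$ for $|w|\le\pi/2$:
\begin{align*}
\E_P\big[2\sqrt{\sigma(\phi)\sigma(\phi^*)}\big]&=\E_P\big[\sqrt{\sigma(\phi)\sigma(\phi^*)}+\sqrt{\sigma(-\phi)\sigma(-\phi^*)}\big]\\
&=\E_P\cos\big(\vartheta(\phi)-\vartheta(\phi^*)\big)\le1-\frac{\|\phi-\phi^*\|_P^2}{10\kappa}.
\end{align*}
Insert this into Eq.~\eqref{eq:lik} and use $\log t\le t-1$. Finally, $K\ge6$ and Lemma~\ref{lem:cover} give $2[6+B+\log(|\mathcal H_0|^2/\delta)]\le4D_N-1$.
\end{proof}

The last two lemmas serve the lower bounds. We write $\Gap_\pm$ for the error when the true reward is $r_\pm$.

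\begin{lemma}\label{lem:sep}
Let $z>0$ and $q_\pm=\mathrm{Bernoulli}(\sigma(\pm z/\beta))$. Every law $p$ on $\{0,1\}$ has $\beta[\KL(p\|q_+)+\KL(p\|q_-)]\ge\psi_\beta(z)/5$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the left side is at least $-2\beta\log\sum_a\sqrt{q_+q_-}=2\beta\log\cosh\frac z{2\beta}$. For $0\le v\le1$ we have $\log\cosh v\ge v^2/2-v^4/12\ge\frac25v^2$. By convexity, $\log\cosh v\ge\frac25v$ for $v\ge1$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $0<t_0\le R/4$, $\alpha\in(0,1]$ and $z=k_R\alpha t_0$, where $k_R=\tanh^2(1/2)/(8\cosh^2(R/4))$. Suppose that every comparison the learner can observe has $\Delta_{r_\pm}=j(t_0\pm z)$ for some $j\in\{-1,0,1\}$. Suppose also that $\Gap_+(\pi)+\Gap_-(\pi)\ge2\tau$ for all $\pi$. Then every algorithm has expected error at least $3\tau/8$, either under $r_-$ without noise, or under $r_+$ with some fixed $\xi^*$ satisfying $\|\xi^*\|_1\le\alpha N$.
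\end{lemma}
\begin{proof}
Let $\Xi$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. Put $u=\tanh\frac{t_0+z}2$ and $v=\tanh\frac12$. The addition formula for $\tanh$ and $t_0+z\le R/2$ give
\[
2\E\,\sigma(t_0+z+\Xi)-1=u(1-pw),\qquad w=\frac{v^2(1-u^2)}{1-u^2v^2}\ge8k_R.
\]
Choose $p$ with $u(1-pw)=\tanh\frac{t_0-z}2$. Concavity of $\tanh$ on $[0,\infty)$ gives $0\le pw\le1-\frac{t_0-z}{t_0+z}\le2k_R\alpha$, so $p\le\alpha/4$. By symmetry of $\Xi$, we get $\E\,\sigma(j(t_0+z)+\Xi)=\sigma(j(t_0-z))$ for $j=-1,0,1$.

Thus $r_+$ with i.i.d.\ noise $\Xi$ and $r_-$ without noise give the same law to the data and to the output $\hat\pi$. If $\mathbb P(\Gap_-(\hat\pi)\ge\tau)\ge3/8$, we are done. Otherwise $\mathbb P(\Gap_+(\hat\pi)\ge\tau)>5/8$. By Markov's inequality, $\mathbb P(\|\xi^*\|_1>\alpha N)\le1/4$. So some fixed $\xi^*$ within the budget has $\mathbb P(\Gap_+(\hat\pi)\ge\tau\mid\xi^*)\ge3/8$.
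\end{proof}

\section{Proof of Proposition \ref{prop:link}}
Drop $\xi$ from the notation. Let $\Xi$ be uniform on the list $\pm\xi_1,\dots,\pm\xi_N$, so that $F(t)=\E\,\sigma(t+\Xi)$. Symmetry gives $F(-t)=1-F(t)$, so $h$ is odd. Since $\sigma'=\sigma-\sigma^2$,
\[
h'(t)=\frac{F'(t)}{F(t)(1-F(t))}=1-\frac{\mathrm{Var}\,\sigma(t+\Xi)}{F(t)(1-F(t))}\in(0,1].
\]
At $t=0$ this equals $1-\epsilon$, so $\gamma\ge\epsilon$.

Put $u=\tanh(t/2)$ and $v=\tanh(\Xi/2)$. As $|h(t)|\le|t|$, we have $F(t)(1-F(t))\ge\sigma'(t)=(1-u^2)/4$. Also $2[\sigma(t+\Xi)-\sigma(t)]=v(1-u^2)/(1+uv)$. Bounding the variance by the second moment about $\sigma(t)$ gives
\[
1-h'(t)\le\E\frac{v^2(1-u^2)}{(1+uv)^2}\le\epsilon\,\frac{1+|u|}{1-|u|}=e^{|t|}\epsilon.
\]
Finally, $\log\sigma'$ is $1$-Lipschitz, so $h'(t)\ge4F'(t)\ge4e^{-|t|}\E\,\sigma'(\Xi)=e^{-|t|}(1-\epsilon)$.\qed

\section{Proof of Theorem \ref{thm:off}}
Work on the event of Lemma~\ref{lem:mle}. Define $g^*(x,a)=\E_{a'\sim\pi_b(\cdot|x)}h_{\xi^*}(\Delta_{r^*}(x,a,a'))$. Since $\cL_N(\hat r,\hat\xi)\le\cL_N(r^*,\xi^*)+1/N$, that lemma and Jensen's inequality give
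\begin{align}
\langle\pi_b,(\hat g-g^*)^2\rangle\le20\kappa D_N/N.\label{eq:score}
\end{align}

\textbf{Step 1: an extrapolated comparator.} For $t\in[0,R]$, let
\[
A_x(t)=t-\E_{a'\sim\pi_b(\cdot|x)}h_{\xi^*}\big(t-r^*(x,a')\big).
\]
Then $0\le A_x'\le\gamma$ and $g^*(x,a)=r^*(x,a)-A_x(r^*(x,a))$. Put $f(x,a)=r^*(x,a)-(1+\theta)A_x(r^*(x,a))$ and $\tilde\pi=\pi_f^C$. By Lemma~\ref{lem:compare},
\begin{align}
\Gap(\tilde\pi)\le\Gap\big(\pi^C_{(1-(1+\theta)\gamma)r^*}\big).\label{eq:s1}
\end{align}
We have $(1+\theta)g^*=f+\theta r^*$, and hence $(1+\theta)J_{g^*}=J_f+\theta J_{r^*}$. Since $\hat\pi\in\Pi_C$, we also have $J_f(\tilde\pi)\ge J_f(\hat\pi)$. Therefore
\begin{align}
\Gap(\hat\pi)-\Gap(\tilde\pi)=J_{r^*}(\tilde\pi)-J_{r^*}(\hat\pi)\le\Big(1+\frac1\theta\Big)\big[J_{g^*}(\tilde\pi)-J_{g^*}(\hat\pi)\big].\label{eq:s2}
\end{align}

\textbf{Step 2: the estimation error.} Put $k=\KL(\tilde\pi\|\hat\pi)$. Lemma~\ref{lem:three}, applied to $\hat g$, gives
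\[
J_{g^*}(\tilde\pi)-J_{g^*}(\hat\pi)\le\langle\tilde\pi-\hat\pi,g^*-\hat g\rangle-\beta k.
\]
For $p,q>0$, Taylor's theorem gives $(q-p)^2/\max\{p,q\}\le2[q\log(q/p)-q+p]$. The same ratio is also at most $|q-p|$. Both policies lie in $\Pi_C$, so, summing over the support of $\pi_b$,
\[
\E_x\sum_a\frac{(\tilde\pi-\hat\pi)^2}{\pi_b}\le C\,\E_x\sum_a\frac{(\tilde\pi-\hat\pi)^2}{\max\{\tilde\pi,\hat\pi\}}\le2C\min\{1,k\}.
\]
Let $z=\sqrt{\kappa CD_N/N}$. By Cauchy--Schwarz and Eq.~\eqref{eq:score},
\begin{align}
J_{g^*}(\tilde\pi)-J_{g^*}(\hat\pi)\le\sqrt{40}\,z\min\{1,\sqrt k\}-\beta k\le\min\{\sqrt{40}\,z,\,10z^2/\beta\}\le10\,\psi_\beta(z).\label{eq:s3}
\end{align}
Eqs.~\eqref{eq:s1}--\eqref{eq:s3} prove Eq.~\eqref{eq:oracle}.

\textbf{Step 3: explicit rates.} Let $\pi^*\in\Pi_C$, and apply Lemma~\ref{lem:shrink} with $s=(1+\theta)\gamma$. The choice $\theta=1$ gives Eq.~\eqref{eq:rateR}. The choice $\theta=\frac{1-\gamma}{1+\gamma}$ has $s<1$, $\frac s{1-s}=\frac{2\gamma}{1-\gamma}$ and $1+\frac1\theta=\frac2{1-\gamma}$, which gives Eq.~\eqref{eq:rateL}.\qed

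\section{Proof of Theorem \ref{thm:transfer}}
Work on the event of Lemma~\ref{lem:mle}. Its left side is nonnegative, so $\cL_N(r^*,\xi^*)\le\inf\cL_N+4D_N/N$ and $r^*\in\widehat\cR$. For $r\in\widehat\cR$ with witness $\xi$, the lemma gives $\|h_\xi\circ\Delta_r-h_{\xi^*}\circ\Delta_{r^*}\|_P^2\le40\kappa D_N/N$. By integrating the derivative bound of Proposition~\ref{prop:link}, both $h_\xi$ and $h_{\xi^*}$ are within $e^R\bar\epsilon$ of the identity on $[-R,R]$. Hence
\[
\|\Delta_r-\Delta_{r^*}\|_P\le7\sqrt{\kappa D_N/N}+2e^R\bar\epsilon.
\]
The rest is the standard pessimism argument. With $V(\pi,r)=J_r(\pi)-\langle\pi_{\rm base},r\rangle$, we have $V(\check\pi,r^*)\ge\inf_{r\in\widehat\cR}V(\check\pi,r)\ge\inf_{r\in\widehat\cR}V(\pi^*,r)$. Thus
\[
\Gap(\check\pi)=V(\pi^*,r^*)-V(\check\pi,r^*)\le\sup_{r\in\widehat\cR}\langle\pi^*-\pi_{\rm base},r^*-r\rangle,
\]
and Assumption~\ref{as:cov} completes the proof.\qed

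\section{Proof of Theorem \ref{thm:on}}
If a policy $\nu$ satisfies $\pi\le G\nu$ for all $\pi\in\Pi_\cR$, then $\sum_a\sup_{\pi\in\Pi_\cR}\pi(a|x)\le G$ for every $x$. Taking the infimum shows that the normalizer of $\bar\nu$ is at most $G_{\rm on}$. So every $\pi\in\Pi_\cR$, including $\pi^*$, satisfies $\pi\le G_{\rm on}\bar\nu$. The data obey Assumption~\ref{as:data} with $\pi_b=\bar\nu$, so Theorem~\ref{thm:off} applies. The displayed bound follows from Eq.~\eqref{eq:rateR} and $2\gamma\le e^R\|\xi^*\|_1/T$.\qed

\section{Proof of Theorem \ref{thm:exact}}
\textbf{Part (a).} For large $N$, the set $\Pi_{\sqrt N}$ contains every policy. Take $\delta=1/N$ and $\theta=N^{-1/8}$ in Eq.~\eqref{eq:oracle}. The instance is fixed and finite, so $D_N=O(\log^2N)$ and the remainder is $O(N^{-1/8}\log N)$. The map $s\mapsto\Gap(\pi_{(1-s)r^*})$ is continuous, and it is nondecreasing on $[0,\infty)$ by Lemma~\ref{lem:compare}. The claim follows.

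\textbf{Part (b).} Put $c=1-\gamma_0$. For completeness we construct the bridge distribution. Let $V_k$ be standard Laplace variables and $I_k$ be $\mathrm{Bernoulli}(1-c^2)$ variables, all independent. The series $\Xi=\sum_{k\ge1}I_kV_k/(ck)$ converges in $L^2$. It is symmetric, with characteristic function
\[
\prod_{k\ge1}\Big[c^2+\frac{1-c^2}{1+t^2/(ck)^2}\Big]=\prod_{k\ge1}\frac{1+t^2/k^2}{1+t^2/(ck)^2}.
\]
An independent standard logistic variable $X$ has characteristic function $\prod_k(1+t^2/k^2)^{-1}$. So $X-\Xi$ has the law of $X/c$, which means that $\E\,\sigma(t+\Xi)=\sigma(ct)$ for all $t$.

Draw the entries of $\xi^*$ i.i.d.\ from this law. Each entry is independent of the earlier data and of the current query. Hence the whole interaction under $r^*$ has the same law as the clean interaction under $cr^*$. By consistency and Pinsker's inequality, $\hat\pi\to\pi_{cr^*}$ in probability on the support of $\rho$. By continuity, $\Gap(\hat\pi)\to\Gap(\pi_{cr^*})$ in probability.

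The functions $F_{\xi^*}$ and $F'_{\xi^*}$ are averages of i.i.d.\ bounded, uniformly Lipschitz functions. Almost surely, they converge uniformly on $[-R,R]$ to $\sigma(ct)$ and its derivative. So $\gamma(\xi^*)\to\gamma_0$ almost surely. Consequently
\[
\E\big[\min\{1,|\Gap(\hat\pi)-\Gap(\pi_{cr^*})|\}+|\gamma(\xi^*)-\gamma_0|\big]\to0.
\]
For each $N$, choose a value $\xi^{(N)}$ of $\xi^*$ at which the conditional expectation is at most this mean. These vectors have both required properties.\qed

\section{Proof of Theorem \ref{thm:minimax}}
We use $\psi_\beta(cz)\ge c^2\psi_\beta(z)$ for $0<c\le1$. In all instances, $\mathcal A=\{0,1\}$, $r(x,0)=R/2$ and $r(x,1)=R/2+t_x$ with $|t_x|\le R/2$.

\textbf{Part (a).} Let response $1$ be longer by $\Lambda$, and let $\pi_b(1|x)=\pref(1|x)=1/C$. Then every policy lies in $\Pi_C$, and
\[
\pi_r(1|x)=\sigma\Big(\frac{t_x-t_0}\beta\Big),\qquad t_0=\omega\Lambda+\beta\log(C-1)\in[\bar L/4,\bar L].
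\]
It suffices to prove the two terms separately, since their maximum is at least half their sum.

For the corruption term, use one prompt and the rewards $r_\pm$ with $t_x=t_0\pm z$, where $z=k_R\alpha t_0$. By Lemma~\ref{lem:sep}, Lemma~\ref{lem:hide} applies with $\tau=\psi_\beta(z)/10$. Its hypothesis holds for all pairs of responses, so it covers online algorithms too.

For the statistical term we use Assouad's method on clean data; \citet{zhao26} prove such a bound with a similar two-response family. Take $d$ equally likely prompts and the $2^d$ rewards with $t_x\in\{t_0-z,t_0+z\}$, where now $z=\min\{\frac12,\frac R4\}\sqrt{Cd/N}$. Consider two rewards that differ only at $x$. A sample has prompt $x$ and distinct responses with probability at most $2/(Cd)$. The two label laws then have KL divergence at most $(2z)^2/8$. So the two data laws have KL divergence at most $Nz^2/(Cd)\le1/4$, and total variation at most $1/2$. By Lemma~\ref{lem:sep}, the two expected errors at $x$ sum to at least $\psi_\beta(z)/10$. Averaging over prompts and rewards gives expected error at least $\psi_\beta(z)/20$.

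\textbf{Part (b).} Put $t_0=R/4$, $z=k_R\alpha t_0$ and $m=\min\{\frac12,G_{\mathcal D}z/(3R)\}$. Use two prompts with $\rho(2)=m$, equal response lengths and uniform $\pref$. Let $\pi_b$ be uniform at prompt $1$ and concentrated on response $0$ at prompt $2$. Define $r_\pm$ by $t_1=t_0\pm z$ and $t_2=\pm R/2$, and let $\cR$ be the segment joining them.

We have $\|\Delta_{r_+}-\Delta_{r_-}\|_P^2=2(1-m)z^2\ge z^2$. For any two policies,
\[
|\langle\pi-\pi',r_+-r_-\rangle|\le2z+mR\le G_{\mathcal D}z.
\]
Both sides of Assumption~\ref{as:cov} scale linearly along the segment, so it holds for $r^*=r_\pm$ and any $\pi_{\rm base}$. By Lemma~\ref{lem:sep} at prompt $2$ and $\beta\le1$, every policy has $\Gap_++\Gap_-\ge m\psi_1(R/2)/5$. At prompt $2$ only identical responses are compared, so Lemma~\ref{lem:hide} applies. It gives expected error at least $3m\psi_1(R/2)/80\ge c_R\min\{1,G_{\mathcal D}\alpha\}$.\qed

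\end{document}
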